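# The optimal exponent of polyhedral coverings for transversal systems of smooth inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we determine how many convex cells are needed to cover a box so that every cell meeting a face of the solution set of a nonlinear system lies within distance $\delta$ of that face. For every system of $C^\infty$ inequalities and equations with linearly independent active gradients this number is $\delta^{-\kappa+o(1)}$. No assumption on curvature is made. The exponent $\kappa$ is rational and is given by linear programs built from the Taylor coefficients of the constraints. For polynomial systems the upper and lower bounds agree up to a power of $\ln(1/\delta)$, and a randomized covering algorithm attains the upper bound without knowing $\kappa$. If the inequalities are polynomials of degree at most three, the same exponent governs Hausdorff approximation by arbitrary unions of simplices. Second derivatives determine $\kappa$ for one inequality but not for systems: two cubic inequalities can give $\kappa$ any rational fractional part.

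**Keywords** Systems of nonlinear inequalities · Nonuniform covering · Polyhedral approximation · Branching rule · G-stable rank

## 1 Introduction

Consider the system

$$
\begin{cases}
g_j(x)\le 0, & j\in\overline{1,l},\\
g_j(x)=0, & j\in\overline{l+1,m},\\
x\in P,
\end{cases}\tag{1}
$$

where $P\subset\mathbb R^n$ is a box with nonempty interior and $g_j\in C^\infty(\mathbb R^n)$. Either the inequalities or the equations may be absent. We denote the solution set by $X$ and assume that some $g_j$ vanishes at some point of $X$.

Covering methods describe $X$ by dividing $P$ into inner, outer and boundary cells. The set inversion algorithm [11] and the method of Evtushenko, Posypkin, Rybak and Turkin [8] use boxes. For inequalities, boundary boxes of diameter $\delta$ must number at least of order $\delta^{-(n-1)}$. The authors of [8] point out that Lipschitzian bounds also work on simplices and other polytopes, and they expect such cells to be more accurate. This raises two questions. How many cells does a given system need when their shape is free? How should a method branch to reach that number?

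The order is known for curved hypersurfaces. A convex body can be approximated by a polytope with $O(\delta^{-(n-1)/2})$ facets or vertices [3,7]. For smooth bodies the leading constant is an integral of the square root of the Gaussian curvature [2]. Nonconvex hypersurfaces with nonzero curvature are treated in [5]. For functions of two variables, optimal anisotropic meshes are studied in [16], a greedy bisection is shown to be optimal in the strictly convex case in [17], and decompositions into flat pieces are constructed in [15]. For a convex quadratic function the exponent is half its rank [18].

These results do not cover a general system. Constraints often involve few variables each, so the Gaussian curvature may vanish identically. The cost may also be concentrated where several constraints are active together. To our knowledge, even the existence of an exponent was not known in this setting.

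The objective of this paper is to answer both questions for all smooth systems with linearly independent active gradients. Theorem 1 identifies the exponent. Theorem 2 shows that an explicit branching rule attains it, up to logarithms for polynomial systems and up to an arbitrarily small loss for smooth ones. The algorithm uses derivatives, and all constants depend on the system.

Several tools are borrowed. The rank defined below is a version of Derksen's G-stable rank [6], which Jiang [12] extended to polynomials and ideals. Proposition 1(i)–(iii) and Lemma 3 are elementary forms of facts from invariant theory [6,13], and our shape update is a descent step for the Kempf–Ness function [14]. Gressman [9] used invariant theory to bound the measure of a submanifold inside a convex set. Our use of random cuts follows the idea of padded decompositions [1].

Section 2 defines the exponent and states the main theorem. The algorithm is analyzed in Sect. 3 and the lower bound is proved in Sect. 4. Section 5 deals with arbitrary unions of simplices, Sect. 6 contains examples, and Sect. 7 lists what remains open.

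## 2 Outline of the proposed approach

Let $\mathbb B$ be the closed Euclidean unit ball, $B(Y,\delta)=Y+\delta\mathbb B$ and $\Lambda=\ln(1/\delta)$. The letter $C$ denotes positive constants that depend only on the system and on the Taylor degree $D$ in use. The accuracy $\delta$ is assumed sufficiently small in terms of the same data.

Define the *faces* $F_j=\{x\in X: g_j(x)=0\}$ and $F_J=\bigcap_{j\in J}F_j$. Let $\mathcal J$ be the family of nonempty sets $J\subseteq\overline{1,m}$ that contain the indices of all equations.

**Definition 1** System (1) is *transversal* if at every $x\in X$ the gradients of the active constraints, including those of the box, are linearly independent.

By Sard's theorem this holds for almost all shifts of the right-hand sides. We assume it throughout.

**Definition 2** A *$\delta$-coverage* is a finite family of compact convex sets with union $P$ such that, for every $j$, each member meeting $F_j$ is contained in $B(F_j,\delta)$. The least size of a $\delta$-coverage is denoted by $N(\delta)$.

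The box coverages defined in [8, Sect. 2] have this property. A member that meets no face is, by connectedness, either inside $X$ or disjoint from it. Let $Q_I$ be the union of those inside $X$, and $Q_B$ the union of the members meeting a face. Then

$$Q_I\subseteq X\subseteq Q_I\cup Q_B,\qquad Q_B\subseteq B(\partial X,\delta).$$

**Lemma 1** *There are a bounded open set $W\supset X$ and a number $\tau_0>0$ with the following properties for all $J\in\mathcal J$.*

*(a) Let $y\in P$ and $\tau\le\tau_0$. If $|g_j(y)|\le\tau$ for $j\in J$ and $g_j(y)\le\tau$ for $j\notin J$, then $y$ is within $C\tau$ of a point of $F_J$.*

*(b) The function $w(y)=\prod_{j=1}^m(|g_j(y)|+\delta)^{-1}$ satisfies $\int_W w\le C\Lambda^n$.*

*(c) For fixed $x\in F_J$ and $\varepsilon>0$, the $\delta$-neighborhood of $F_J\cap B(x,\varepsilon)$ has volume at least a constant times $\delta^{|J|}$.*

*Proof* Near a point of $X$ the active constraints form part of a smooth coordinate system. Take a coordinate cube centered at this point, so small that the chart is bi-Lipschitz and the inactive constraints stay below a negative constant. Finitely many such cubes cover $X$. Let $W$ be their union.

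If $\tau_0$ is small, the point $y$ in (a) lies in one of the cubes by compactness, and all constraints from $J$ are active at its center. Replace by zero the coordinates $g_j$, $j\in J$, and any other coordinate $g_j$ that is positive. This moves $y$ by at most $C\tau$ into $F_J$.

In each cube at most $n$ factors of $w$ depend on a coordinate $g_j$, and each contributes $O(\Lambda)$ to the integral. The other factors are bounded, which gives (b). Finally, in a cube centered at $x$ the set $F_J$ contains a box of dimension $n-|J|$ with a vertex at $x$. This gives (c). □

Now let $p=(p_j)$ be a finite tuple of polynomials in $h\in\mathbb R^n$ without constant terms. For a matrix $E$ we write $p\circ E$ for the tuple $(p_j(Eh))$.

**Definition 3** An invertible matrix $U$ and a vector $a\in\mathbb R^n_{\ge0}$ form an *admissible pair* for $p$ if $\langle a,\alpha\rangle\ge1$ for every monomial $h^\alpha$ occurring in $p\circ U$. The *rank* $\operatorname{rk}p$ is the least value of $a_1+\dots+a_n$ over admissible pairs.

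For an admissible pair, $p$ is $O(\delta)$ on a parallelepiped with edges of order $\delta^{a_i}$ along the columns of $U$. The rank does not change under invertible linear substitutions.

For $p=\sum_\alpha c_\alpha h^\alpha$ with vector coefficients $c_\alpha$, put $\|p\|^2=\sum_\alpha\alpha!\,|c_\alpha|^2$. This is the Fischer norm, which is invariant under orthogonal substitutions. Let $M(p)$ be the Gram matrix of $\partial_1p,\dots,\partial_np$ in the corresponding inner product. If $U$ is orthogonal, $A=U\operatorname{diag}(a)U^T$, and $c_\alpha$ are the coefficients of $p\circ U$, then

$$\operatorname{tr}(AM(p))=\sum_\alpha\langle a,\alpha\rangle\,\alpha!\,|c_\alpha|^2 .\tag{2}$$

**Proposition 1** *The rank has the following properties.*

*(i) It is rational and is attained by a pair with $U$ orthogonal and $a\in[0,1]^n$.*

*(ii) It is lower semicontinuous on tuples of a fixed length and bounded degree.*

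*(iii) If every member of $q\ne0$ is a multiple of a homogeneous part of a member of $p$, then $\operatorname{rk}p\ge\|q\|^2/\lambda_{\max}(M(q))$.*

*(iv) For fixed $n$, the ranks of tuples of arbitrary degrees contain no infinite strictly increasing sequence.*

*Proof* (i) Only finitely many sets of monomials can occur in $p\circ U$, and each defines a linear program with integer data. Weights above 1 may be lowered to 1. If $a_1\le\dots\le a_n$, an invertible upper triangular substitution replaces each variable by variables of at least the same weight, so it preserves admissibility. The QR decomposition therefore makes $U$ orthogonal.

(ii) Let $p_k\to p$, and pass to a subsequence along which optimal pairs from (i) converge to $(U,a)$. Every monomial of $p\circ U$ occurs in $p_k\circ U_k$ for large $k$. Hence $(U,a)$ is admissible for $p$.

(iii) An optimal pair for $p$ from (i) is admissible for $q$. By (2), $\|q\|^2\le\operatorname{tr}(AM(q))\le\lambda_{\max}(M(q))\operatorname{rk}p$.

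(iv) The dual of each linear program has an optimal solution with at most $n$ nonzero entries. So every nonzero rank is the value of a program with just $n$ exponents $\alpha$, that is, with data in $\mathbb N^{n^2}$. By Dickson's lemma, any infinite sequence in $\mathbb N^{n^2}$ has a term that dominates an earlier term coordinatewise. The later program has weaker constraints, so its value is not larger. □

Let $T_j^D(x)$ be the Taylor polynomial of degree $D$ of $h\mapsto g_j(x+h)-g_j(x)$, and let $T^D_J(x)=(T^D_j(x))_{j\in J}$.

**Definition 4** The *covering exponent* of the system is

$$\kappa=\max\{\operatorname{rk}T^D_J(x)-|J| : J\in\mathcal J,\ x\in F_J,\ D\ge1\}.\tag{3}$$

By Proposition 1(i) and (iv) the maximum exists and is rational. The rank in (3) does not decrease with $D$. The linear parts of $T^D_J(x)$ are independent, so at least $|J|$ variables need weight 1. Taking these linear parts as coordinates of weight 1, and giving the other coordinates weight $1/2$, is admissible. Hence $0\le\kappa\le(n-1)/2$.

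**Theorem 1** *For every transversal system* (1),

$$\lim_{\delta\to0}\frac{\ln N(\delta)}{\ln(1/\delta)}=\kappa .$$

*If all $g_j$ are polynomials, then for small $\delta$*

$$C^{-1}\delta^{-\kappa}\le N(\delta)\le C\delta^{-\kappa}\Lambda^{5n+2}.$$

The proof is completed in Sect. 4.

## 3 An algorithm for constructing a near-optimal coverage

Fix $D\ge1$. If all $g_j$ are polynomials of degree at most $D$, put $\eta=R=0$. Otherwise put $\eta=1/D$, and let $R$ be such that the Taylor remainders of all $g_j$ on $P$ are at most $R|h|^{D+1}$. Set

$$s=1/\Lambda,\qquad K=\lceil\Lambda^2\rceil,\qquad t_k=e^{-sk}.$$

Then $\delta/e\le t_K\le\delta$. A *grid* means a cubic grid with cells of diameter $s^2$. Cutting a polytope by a grid means taking those intersections with closed cells that have nonempty interior.

A node of the search tree consists of a polytope $Z$, a matrix $E$ describing its shape, and a set $J$ of constraints whose sign is still undecided.

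**Algorithm 1: The Anisotropic Covering Algorithm.** Cut $P$ by a fixed grid. Each piece $Z$ gives a node $(Z,I,\overline{1,m})$ of level 0. For $k=0,\dots,K$, process each node $(Z,E,J)$ of level $k$ as follows.

1. Let $c$ be the lexicographically least point of $Z$. For $j\in J$ compute $p_j=T^D_j(c)\circ E$ and $\omega_j=s^2(2\|p_j\|+R\|E\|^{D+1})$.
2. If $g_j(c)>\omega_j$ for some $j\in J$, or $g_j(c)<-\omega_j$ for some equation, declare $Z$ *outer* and leave the node.
3. Remove from $J$ every $j$ with $g_j(c)<-\omega_j$. If $J$ is now empty, declare $Z$ *inner* and leave the node. Otherwise, if $k=K$, declare $Z$ a *boundary* cell and leave the node.
4. Put $p=(p_j)_{j\in J}$. Find a symmetric matrix $A$ of least trace subject to
$$\eta I\preceq A\preceq I,\qquad \operatorname{tr}(AM(p))\ge\|p\|^2-st_k^2,\tag{4}$$
and put $E'=Ee^{-sA}$.
5. Translate the grid by a fresh uniformly random vector and cut $Z$ by its image under $E'$. Each piece $Z'$ gives a node $(Z',E',J)$ of level $k+1$.

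By (2), the matrix $A=I$ satisfies (4). An optimal $A$ is diagonal in an eigenbasis of $M(p)$. To find it, start from $\eta I$ and raise the diagonal entries toward 1, in decreasing order of the eigenvalues of $M(p)$, until (4) holds. Thus cells are shortened in the directions in which the undecided constraints vary most. This rule takes the place of longest-edge bisection.

By construction $Z\subseteq c+s^2E\mathbb B$. For $|h|\le1$ the Cauchy–Schwarz inequality gives

$$|p_j(h)|\le\|p_j\|\,(e^{|h|^2}-1)^{1/2}\le2|h|\,\|p_j\|.$$

Hence $|g_j-g_j(c)|\le\omega_j$ on $Z$, and all sign decisions are correct. The first condition in (4) implies that at level $k$

$$\|E^{-1}\|\le 1/t_k,\qquad\|E\|\le t_k^{\eta}.\tag{5}$$

In particular, $R\|E\|^{D+1}\le Rt_k$.

**Lemma 2** *Let $E$ satisfy* (5)*, and let $c$ and $c'=c+Ez$ belong to $P$, where $|z|\le1$. Then*

$$\|T^D_J(c')\circ E-T^D_J(c)\circ E\|\le C|z|\,\big(\|T^D_J(c)\circ E\|+t_k\big).$$

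*Proof* Let $G(h)=g_j(c+Eh)$. On the segment from 0 to $z$, the derivatives of $G$ of order $D+1$ vanish if $\eta=0$ and are at most $C\|E\|^{D+1}\le Ct_k$ otherwise. Apply Taylor's formula to $\partial^\alpha G(z)-\partial^\alpha G(0)$ for $1\le|\alpha|\le D$. □

The next two propositions show that the constraints shrink at the prescribed rate and that little volume is spent on this.

**Proposition 2** *At every node of level $k$, the polynomials computed in Step 1 satisfy $\|(p_j)_{j\in J}\|\le Ct_k$.*

*Proof* For a node put $\Gamma=1+\|(p_j)_{j\in J}\|^2/t_k^2$. At level 0 we have $\Gamma\le C$, and Step 3 can only decrease $\Gamma$.

Consider Step 4. In an eigenbasis of $A$, whose eigenvalues form a vector $a$, substituting $e^{-sA}$ multiplies the coefficient $c_\alpha$ by $e^{-s\langle a,\alpha\rangle}$. Here $0\le\langle a,\alpha\rangle\le D$. From $e^{-u}\le1-u+u^2/2$ for $u\ge0$, together with (2) and (4), we get

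$$\|p\circ e^{-sA}\|^2\le(1-2s+2D^2s^2)\|p\|^2+2s^2t_k^2 .$$

Since $t_{k+1}^2=e^{-2s}t_k^2$ and $e^{2s}(1-2s)\le1$, passing from $(E,t_k)$ to $(E',t_{k+1})$ multiplies $\Gamma$ by at most $1+Cs^2$.

The base point of a child is $c+E'z$ with $|z|\le e^ss^2$. By Lemma 2, moving to it costs another factor $1+Cs^2$. Finally, $(1+Cs^2)^{2K}$ is bounded because $K\le2/s^2$. □

It follows that $\omega_j\le Cs^2t_k$. Therefore, at any node that is declared neither outer nor inner, the updated set $J$ belongs to $\mathcal J$, and on $Z$ we have

$$|g_j|\le Cs^2t_k\quad(j\in J),\qquad g_j<0\quad(j\notin J).$$

By Lemma 1(a),

$$Z\subseteq B(F_J,Cs^2t_k).\tag{6}$$

**Proposition 3** *The matrix found in Step 4 satisfies $\operatorname{tr}A\le\kappa+|J|+n\eta$.*

*Proof* By (6) there is $x\in F_J$ with $|x-c|\le Cs^2t_k$. By (5), $|E^{-1}(x-c)|\le Cs^2$. Put $q=T^D_J(x)\circ E$. Lemma 2 and Proposition 2 give $\|q-p\|\le Cs^2t_k$, while (3) gives $\operatorname{rk}q\le\kappa+|J|$.

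Take an optimal pair $(U,a)$ for $q$ from Proposition 1(i), replace each $a_i$ by $\max(a_i,\eta)$, and put $A^*=U\operatorname{diag}(a)U^T$. Then $\eta I\preceq A^*\preceq I$ and $\operatorname{tr}A^*\le\kappa+|J|+n\eta$.

By (2), $\operatorname{tr}(A^*M(q))-\|q\|^2\ge0$. The left side is a quadratic form in $q$ with bounded coefficients, so

$$\operatorname{tr}(A^*M(p))-\|p\|^2\ge-Cs^2t_k^2\ge-st_k^2 .$$

Thus $A^*$ satisfies (4), and $\operatorname{tr}A\le\operatorname{tr}A^*$. □

**Theorem 2** *Let* (1) *be transversal and $\delta$ sufficiently small. Every run of Algorithm 1 returns a $\delta$-coverage by polytopes with disjoint interiors and $O(\Lambda^2)$ facets each. Its boundary cells lie in $B(X,\delta)$. The expected number of nodes is at most*

$$C\,\delta^{-\kappa-n\eta}\Lambda^{5n+2}.$$

*Proof* The leaves cover $P$ and have disjoint interiors. Each is the intersection of $P$ with at most $K+1$ parallelepipeds. By (6), a boundary cell lies in $B(F_J,\delta)$. A leaf meeting $F_j$ is not outer, and $j$ was never removed on its branch. It is therefore a boundary cell with $j\in J$, and it lies in $B(F_j,\delta)$.

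To count the nodes, enlarge each cell to $Z^+=Z+s^4E\mathbb B$. Since $E'\mathbb B\subseteq E\mathbb B$, the enlarged cell of a child lies in that of its parent. We show that enlarged cells rarely overlap and that each has a large integral of the weight $w$ from Lemma 1(b).

Fix $y\in\mathbb R^n$. At level 0 it belongs to at most $2^n$ enlarged cells. If it belongs to the enlarged cell of a child, then the grid cell defining that child meets $y+s^4E'[-1,1]^n$. The grid step is $s^2/\sqrt n$. So, conditionally on the previous levels, the expected number of such grid cells for one parent is

$$(1+2\sqrt n\,s^2)^n\le1+Cs^2 .$$

Consequently, at any level the expected number of enlarged cells containing $y$ is at most $2^n(1+Cs^2)^K\le C$.

Now take a node of level $k\ge1$. Let $k_j$ be the level at which constraint $j$ was removed on its branch, and let $k_j=k$ if it was not removed before level $k$. Constraint $j$ takes part in Step 4 exactly at levels $0,\dots,k_j-1$. Proposition 3 gives

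$$|\det E|\ge t_k^{\kappa+n\eta}\prod_{j=1}^m t_{k_j}\ge C^{-1}\delta^{\kappa+n\eta}\prod_{j=1}^m t_{k_j}.\tag{7}$$

We claim that $|g_j|\le Ct_{k_j}$ on $Z^+$. For $k_j=0$ this holds because $g_j$ is bounded near $P$. Otherwise consider the ancestor of level $k_j-1$, with base point $\bar c$ and matrix $\bar E$. Constraint $j$ remained undecided there, so $|g_j(\bar c)|\le Ct_{k_j}$. Also $Z^+\subseteq\bar c+2s^2\bar E\mathbb B$. On this set Proposition 2 and Taylor's formula bound $|g_j-g_j(\bar c)|$ by $Ct_{k_j}$. The claim follows.

Since $\delta\le et_{k_j}$, we obtain $w\ge C^{-1}\prod_jt_{k_j}^{-1}$ on $Z^+$. The set $Z^+$ contains a translate of $s^4E\mathbb B$, so (7) yields

$$\int_{Z^+}w\ge C^{-1}s^{4n}\delta^{\kappa+n\eta}.\tag{8}$$

Moreover $Z^+\subseteq W$, by (6) applied to the ancestor of level 0.

Sum (8) over the nodes of level $k$ and take expectations. By the overlap bound and Lemma 1(b), the left side is at most $C\Lambda^n$. So the expected number of these nodes is at most $C\Lambda^{5n}\delta^{-\kappa-n\eta}$. There are $K$ such levels, and level 0 has at most $C\Lambda^{2n}$ nodes. □

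The algorithm never computes $\kappa$, a rank, or a point of a face. These appear only in the analysis.

## 4 A lower bound for coverages by arbitrary convex cells

We first show that the rank limits the volume of an ellipsoid on which a tuple of polynomials is small.

**Lemma 3** *Let $p_0$ be a tuple of degree at most $D$ with $\operatorname{rk}p_0\ge r>0$. There are $\varepsilon_0,C_0>0$ such that*

$$|\det E|\le C_0\|p\circ E\|^r$$

*for all tuples $p$ of degree at most $D$ with $\|p-p_0\|\le\varepsilon_0$ and all matrices $E$ with $\|E\|\le\varepsilon_0$.*

*Proof* Suppose not. Then there are $p_k\to p_0$ and invertible $E_k\to0$ with

$$\|p_k\circ E_k\|\,|\det E_k|^{-1/r}\to0 .$$

By the singular value decomposition and the invariance of the norm, we may assume that $E_k=U_k\operatorname{diag}(e^{-b_{k1}},\dots,e^{-b_{kn}})$ with $U_k$ orthogonal and all $b_{ki}>0$. We may also assume that $U_k\to U$.

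Let $h^\alpha$ occur in $p_0\circ U$. Its coefficient in $p_k\circ U_k$ stays away from zero for large $k$, and hence

$$\langle b_k,\alpha\rangle-\frac1r\sum_ib_{ki}\to+\infty .$$

There are finitely many such $\alpha$. So for large $k$ the vector $a=b_k/\min_\alpha\langle b_k,\alpha\rangle$ forms an admissible pair with $U$ and has $\sum_ia_i<r$. This contradicts $\operatorname{rk}p_0\ge r$. □

Fix $J$, $x_0\in F_J$ and $D_0$ attaining the maximum in (3).

**Proposition 4** *Let $C_1$ be a constant and $D\ge D_0$. Suppose $F_J$ is covered by $N$ convex sets, on each of which $|g_j|\le C_1\delta$ for all $j\in J$. Then $N\ge C^{-1}\delta^{-\kappa+n/D}$. If the $g_j$ are polynomials, then $N\ge C^{-1}\delta^{-\kappa}$. Here $C$ may depend on $C_1$.*

*Proof* Put $r=\kappa+|J|$ and $p_0=T^D_J(x_0)$, so that $\operatorname{rk}p_0\ge r$. Fix $\varepsilon>0$ so small that Lemma 3 applies to $p=T_J^D(c)$ and $E$ whenever $|c-x_0|\le2\varepsilon$ and $\|E\|\le2\varepsilon$.

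Intersect each set with $B(x_0,\varepsilon)$, discard empty intersections, and take closed $\delta$-neighborhoods. We obtain convex bodies in $B(x_0,2\varepsilon)$ on which $|g_j|\le C\delta$ for $j\in J$. By Lemma 1(c), their union has volume at least $C^{-1}\delta^{|J|}$.

By John's theorem, each body contains an ellipsoid $c+E\mathbb B$ and has volume at most $C|\det E|$. Put $\theta=\delta^{1/D}$. On $c+\theta E\mathbb B$ the Taylor remainder is at most $C\delta$, so $T^D_J(c)\circ(\theta E)$ is bounded by $C\delta$ on $\mathbb B$. All norms on polynomials of degree at most $D$ are equivalent. Lemma 3 therefore gives

$$\theta^n|\det E|\le C\delta^{r}.$$

Comparing volumes, we get $N\ge C^{-1}\delta^{|J|-r+n/D}$. For polynomials take $D$ at least their degree. Then there is no remainder and we may use $\theta=1$. □

*Proof of Theorem 1* A member of a $\delta$-coverage that meets $F_J$ lies in $B(F_j,\delta)$ for every $j\in J$. Thus $|g_j|\le C\delta$ on it, and Proposition 4 gives the lower bounds. Theorem 2 gives the upper bounds, since some run has no more nodes than the expectation. In the smooth case, the lower and upper limits of $\ln N(\delta)/\ln(1/\delta)$ are within $n/D$ of $\kappa$ for every $D\ge D_0$. □

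## 5 The solution set approximation by arbitrary simplices

Definition 2 requires each face to be approximated separately. We now drop this requirement. Let $S(\delta)$ be the least number of simplices whose union is within Hausdorff distance $\delta$ of $X$. The simplices may overlap and may have any dimensions.

**Theorem 3** *Let* (1) *be transversal, and let every inequality constraint be a polynomial of degree at most three. The equations may be arbitrary smooth functions. Then $S(\delta)=\delta^{-\kappa+o(1)}$. If the equations are also polynomial, then for small $\delta$*

$$C^{-1}\delta^{-\kappa}\Lambda^{-n-1}\le S(\delta)\le C\delta^{-\kappa}\Lambda^{7n+2}.$$

*Proof* The union of the inner and boundary cells from Theorem 2 contains $X$ and lies in $B(X,\delta)$. A polytope with $f$ facets has at most $f^n$ complete flags of faces. So barycentric subdivision splits each cell into at most $C\Lambda^{2n}$ simplices. This proves the upper bounds.

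For the lower bounds, keep $J$ from Sect. 4 and let $\Delta$ be a simplex of an approximation. On $\Delta$ we have $g_j\le C\delta$ for inequalities and $|g_j|\le C\delta$ for equations. Divide $[0,1]$ into $[0,\delta]$ and $O(\Lambda)$ intervals whose endpoints have ratio at most 2. Classify the points of $\Delta$ by the intervals containing their barycentric coordinates. This gives at most $C\Lambda^{n+1}$ convex classes.

Let $y,y'$ belong to one class. The points $2y-y'$ and $2y'-y$ have barycentric coordinates at least $-\delta$, so they are within $C\delta$ of $\Delta$. Hence there is a constant $C_2$ such that, for each inequality, $u=C_2\delta-g_j$ is nonnegative on the segment joining these two points.

Parametrize this segment by $[-\sqrt3,\sqrt3]$, so that $y$ and $y'$ correspond to $\pm1/\sqrt3$. The two-point Gauss quadrature is exact for cubics, so

$$\int_{-1}^1|u|=u(y)+u(y').$$

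By equivalence of norms on cubics, $u\le C(u(y)+u(y'))$ on $[y,y']$.

Let $Y$ be the set of points of the class that are within $\delta$ of $F_J$. On $Y$ we have $u\le C\delta$ for every inequality in $J$. By Carathéodory's theorem, each point of $\operatorname{conv}Y$ is reached from $Y$ by at most $n$ steps along segments inside the class. Therefore $|g_j|\le C\delta$ on $\operatorname{conv}Y$ for all $j\in J$.

The sets $B(\operatorname{conv}Y,\delta)$, taken over all simplices and classes, cover $F_J$. There are at most $C\Lambda^{n+1}S(\delta)$ of them, and Proposition 4 applies. □

In particular, for a system of smooth equations, $\kappa$ is the exponent of polyhedral approximation of the manifold $X$, whatever its codimension.

## 6 Examples

### 6.1 Example 1

Consider a transversal system of inequalities and a nonempty face $F_j$. Let $r$ be the largest rank, over $F_j$, of the Hessian of $g_j$ restricted to the tangent hyperplane. We show that $J=\{j\}$ contributes exactly $r/2$ to (3). For a single inequality this means $\kappa=r/2$.

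At a point of rank $r$, suitable linear coordinates give

$$T^2_j=q+h_n\ell(h),\qquad q=h_n+\tfrac12\sum_{i\le r}\pm h_i^2,$$

with $\ell$ linear. Multiply $h_n$ by $\varepsilon$ and the other variables by $\sqrt\varepsilon$, and divide the polynomial by $\varepsilon$. The limit as $\varepsilon\to0$ is $q$. Since $\|q\|^2=1+r/2$ and $M(q)\preceq I$, Proposition 1(ii) and (iii) give $\operatorname{rk}T^2_j\ge1+r/2$.

Conversely, on a dense subset of $F_j$ the restricted Hessian has locally constant rank $r'\le r$. We use the following classical fact [10]. Through such a point the hypersurface contains an open piece of an affine subspace of dimension $n-1-r'$, along which its tangent hyperplane is constant.

Choose coordinates $(u,v,h_n)$ with $u$ along this subspace and $(u,v)$ along the tangent hyperplane. Then $g_j$ and $\partial_vg_j$ vanish when $v=0$ and $h_n=0$. So every monomial of $T^D_j$ contains $h_n$ or has degree at least two in $v$. The weights $0$, $1/2$, $1$ give $\operatorname{rk}T_j^D\le1+r/2$. Proposition 1(ii) extends this bound to all of $F_j$.

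The ring in [8] therefore has $\kappa=1/2$. So do the planar robot workspaces considered there, whenever they are nonempty and transversal, since corners in the plane contribute 0.

### 6.2 Example 2

For a hypergraph, a *fractional cover* assigns nonnegative weights $a_i$ to the vertices with total at least 1 on every edge. A *fractional matching* assigns nonnegative weights $w_e$ to the edges with total at most 1 at every vertex. By duality, the least weight of a cover equals the largest weight of a matching. We denote this value by $\nu$.

Given a graph with at least one edge, consider the transversal system

$$x_ix_j-y_e\le0\quad(e=\{i,j\}),\qquad|x_i|\le1,\quad|y_e|\le2 .$$

At any point a linear substitution turns the Taylor polynomials into $h_ih_j-h_e$. Giving each $h_e$ weight 1 and using an optimal cover shows that $\kappa\le\nu$.

For the converse, let $J$ contain all edges and let $w$ be an optimal matching. The tuple $q$ consisting of all $h_e$ and all $\sqrt{w_e}\,h_ih_j$ has $\|q\|^2=|J|+\nu$ and $M(q)\preceq I$. By Proposition 1(iii), $\kappa=\nu$.

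A star thus has $\kappa=1$ however many variables it involves, while boundary boxes of diameter $\delta$ give the exponent $n-1$.

### 6.3 Example 3

In the previous examples $\kappa$ is a half-integer determined by second derivatives. Both properties fail in general.

**Theorem 4** *For every rational number $\rho$ there is a transversal system of two cubic inequalities with $\kappa-\rho\in\mathbb Z$. For this system, restricting* (3) *to $D\le2$ gives an integer strictly smaller than $\kappa$.*

*Proof* Take a hypergraph on $k$ vertices with at least one edge, whose edges are triples any two of which share at most one vertex. Order each edge as $e=(i,j,i')$ and fix an optimal matching $w$. With variables $u_i\in\mathbb R^2$, $z_i\in\mathbb R$ and $y\in\mathbb R^2$, consider the two inequalities

$$f(u,z)-y\le0,\qquad f(u,z)=\sum_{i=1}^kz_iu_i+\sum_{e=(i,j,i')}\frac{\sqrt{w_e}}2\det(u_i,u_j)\,u_{i'} .\tag{9}$$

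Let the coordinates of $u$ and $z$ range over $[-1,1]$, and those of $y$ over an interval containing all values of $f_1$ and $f_2$ in its interior. The system is transversal. We claim that $\kappa=k+\nu$.

Take $J=\{1\}$. Every nonlinear monomial of the Taylor polynomial contains the first coordinate of some $u_i$, and the linear part can be taken as a new variable. So the rank is at most $k+1$. The same argument applies to $J=\{2\}$.

Take $J=\{1,2\}$ and expand at a point with $u=\bar u$. By Cramer's rule,

$$\det(u_i,u_j)\,\bar u_{i'}=\det(\bar u_{i'},u_j)\,u_i+\det(u_i,\bar u_{i'})\,u_j .$$

Hence the quadratic part has the form $\sum_iz_i'u_i$, where $z'_i-z_i$ is linear in $u$. Denote the linear part by $-y'$. In the variables $(u,z',y')$ the Taylor tuple is again $f-y$. So it suffices to compute the rank at the origin.

Let $a\in[0,1]^k$ be an optimal cover. Give weight $a_i$ to both coordinates of $u_i$, weight $1-a_i$ to $z_i$, and weight 1 to both coordinates of $y$. This is admissible, so the rank is at most $2+k+\nu$.

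For the lower bound let $q$ consist of the components of $y$, of $2^{-1/2}\sum_iz_iu_i$, and of the cubic part of $f$. Then $\|q\|^2=2+k+\nu$.

The derivative of the cubic term of $e$ in a coordinate of $u_i$ is bilinear in the other two vertices of $e$, and these determine $e$ and $i$. The derivatives in the two coordinates of $u_i$ are orthogonal, and each has squared norm $w_e/2$. It follows that $M(q)$ is diagonal. Its entries are 1 for $y$ and $z$, and $\frac12+\frac12\sum_{e\ni i}w_e\le1$ for each coordinate of $u_i$. Proposition 1(iii) proves the claim. The same computation without the cubic part shows that $D\le2$ gives $k$.

It remains to realize any fractional part of $\nu$. For hypergraphs with edges of size at most three this is known [4]. We give a construction that also meets our intersection condition.

For $d\ge2$, the $d$-element subsets of a $(d+1)$-element set have $\nu=1+1/d$. *Splitting* an edge $e=e_1\sqcup e_2$ means replacing it by $e_1\cup\{b\}$, $\{b,b'\}$ and $e_2\cup\{b'\}$, where $b,b'$ are new vertices. This raises $\nu$ by exactly 1. Indeed, an old cover extends by $a_b=\max(0,1-\sum_{i\in e_1}a_i)$ and $a_{b'}=1-a_b$. Conversely, a new cover becomes an old one if we delete $b,b'$ and add $a_b+a_{b'}-1$ to a vertex of $e$.

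First split with $|e_1|=2$ until all edges have at most three vertices. Next, while an edge shares two vertices with another edge, split off one of these vertices. Each such step reduces the number of repeated vertex pairs, counted with multiplicity. Finally, add a private vertex to each edge of size two, which does not change $\nu$.

The resulting hypergraph has the required form and $\nu\equiv1/d\pmod1$. Disjoint copies give every rational fractional part. □

For instance, the Fano plane has $k=7$ and $\nu=7/3$. By Theorem 3, the corresponding set (9) in $\mathbb R^{23}$ needs $\delta^{-28/3}$ simplices, up to logarithmic factors. Its second derivatives alone would suggest $\delta^{-7}$.

## 7 Conclusions

We have shown that every transversal smooth system has a rational covering exponent, given by (3). For polynomial systems, a branching rule based on one eigendecomposition per node comes within logarithmic factors of the smallest convex coverage. For smooth systems it comes arbitrarily close to the optimal exponent.

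Three questions remain. We do not know whether the logarithmic factors can be removed. Nontransversal systems are not covered. Finally, for inequalities other than polynomials of degree at most three, our lower bound concerns $\delta$-coverages only, and we make no claim about arbitrary unions of simplices.
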